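\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A Gambler's-Ruin Proof of the Tight Lower Bound\\ for Bandits with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chase, Ito and Mehalel proved that an adaptive adversary can force pseudo-regret $\Omega\big(\sqrt{TK\log(N/K)}\big)$ in the \emph{non-stochastic multi-armed bandit with expert advice} problem with $K$ arms, $N$ experts and $T$ rounds. We give a short elementary proof of their theorem. It uses the gambler's ruin formula and the variance of a random walk, and needs no information theory and no reductions.
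\end{abstract}

\section{Introduction}
The \emph{non-stochastic multi-armed bandit with expert advice} problem (BwE) of \cite{auer} is a game of $T$ rounds with $K\ge2$ arms and $N$ experts. Round $t$ begins with the learner seeing the advice $e_t(j)\in[K]$ of every expert $j\in[N]$. The learner then picks an arm $I_t$, possibly at random, while the adversary picks losses $\ell_t\in\{0,1\}^K$. The learner pays $\ell_t(I_t)$ and sees no other loss. The adversary is \emph{adaptive}, meaning that its choices in round $t$ may depend on $I_1,\dots,I_{t-1}$. We measure the learner by its \emph{pseudo-regret}
\[
R_T=\max_{j\in[N]}\E\left[\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(e_t(j))\big)\right].
\]
A lower bound on $R_T$ also applies to the \emph{expected regret}, in which the maximum is taken inside the expectation.

\subsection{Previous results}
Suppose that $N\ge2K$ and $T\ge K\ln(N/K)$. The $\mathsf{Exp4}$ algorithm of \cite{auer} guarantees $R_T=O(\sqrt{TK\log N})$, which \cite{kale} sharpened to $O(\sqrt{TK\log(N/K)})$.

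In the other direction, \cite{seldin} obtained $\Omega(\sqrt{TK\log N/\log K})$; see also \cite{agarwal}. Building on \cite{chen}, the works \cite{ito,cesa25} reached $\Omega(\sqrt{TK\log(N/K)})$ for learners that must commit to an expert before seeing the current advice. Chase, Ito and Mehalel \cite{cim} removed this restriction by making the adversary adaptive. Theirs is the only earlier proof of the unrestricted bound that we know of.

More recently, \cite{bcc} showed that for large $K$ and $T$, an adaptive adversary can force expected regret $\Omega(\sqrt{TK\log K})$ even in the ordinary $K$-armed bandit problem. The arm that beats the learner there depends on the learner's random choices, so that result does not bound $R_T$. In this paper, ``tight'' always refers to the pseudo-regret.

\subsection{Our contribution}
We give a self-contained proof of the main theorem of \cite{cim}, in the form
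\[
R_T\ge\tfrac1{14}\sqrt{TK\ln(N/K)}.
\]
The precise statement is Theorem~\ref{thm:main}, and Table~\ref{tab} places it among the earlier bounds. One argument covers the whole range of parameters, including $K=2$ and $N=2K$. The advice in our instance is a fixed sequence, which the learner may know in advance.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Reference & Learner & Adversary & Lower bound on $R_T$\\
\midrule
\cite{seldin} & Arbitrary & Oblivious & $\Omega(\sqrt{TK\log N/\log K})$\\
\cite{ito,cesa25} & Restricted & Oblivious & $\Omega(\sqrt{TK\log(N/K)})$\\
\cite{cim} & Arbitrary & Adaptive & $\Omega(\sqrt{TK\log(N/K)})$\\
This paper & Arbitrary & Adaptive, with fixed advice & $\frac1{14}\sqrt{TK\ln(N/K)}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds for BwE.}
\label{tab}
\end{table}

\subsection{Proof sketch}
We split the arms into $k\approx K/2$ pairs and the rounds into $d\approx\ln(N/K)$ epochs. There is one expert for every way of choosing a pair and then one of its two arms in each epoch. In each epoch, every pair has a face-down deck of random signs. The top card decides which arm of the pair has loss $0$, and it is removed only when the pair is pulled. The learner always bets on an unseen card, so its expected loss is exactly $1/2$ per round. It remains to find a better expert.

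\paragraph{Step 1: The advantage in one pair.}
The partial sums of a deck form a random walk. Consider the expert that bets on the side through which this walk leaves $(-h,h)$. Until the learner has removed enough cards to see the exit, the top card has correlation exactly $1/h$ with that side. The expert collects this advantage in every such round, \emph{whether or not its pair is pulled}.

\paragraph{Step 2: Most pairs keep their advantage.}
Seeing an exit takes about $h^2$ pulls, and an epoch has only about $T/d$ rounds. For $h\approx2\sqrt{T/(kd)}$, the learner therefore sees at most a quarter of the exits in expectation.

\paragraph{Step 3: Averaging.}
In an average pair, the expert of Step 1 beats the learner by $\Omega(T/h)=\Omega(\sqrt{Tkd})$. This expert depends only on the decks, so fixing the decks gives a bound on the pseudo-regret.

\subsection{Key differences from the proof of \cite{cim}}
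We keep two ideas from that proof. One is to confine each expert to a pair of arms with complementary losses, as was done earlier in \cite{ito}. The other, due to \cite{cim}, is to refresh a pair only when it is pulled. The differences are as follows.
\begin{enumerate}
\item The proof in \cite{cim} plants one good expert and shows that it is hard to detect. This takes a reduction from an identification problem, a KL-divergence bound for a mixture, Pinsker's inequality for a learner that chooses when to stop, and a simulation argument that passes from one pair to many. We hold the \emph{losses} of an unpulled pair fixed, where \cite{cim} holds its advice fixed. Fair coins then produce good experts by themselves, and none of these four steps is needed.
\item In \cite{cim}, the logarithm comes from the mixture bound. Here it is the number of epochs. A good expert can stay in one pair throughout the game, so describing it takes one bit per epoch.
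\end{enumerate}
Several other ingredients have precedents. Fair-coin losses are classical in full-information lower bounds \cite{cesa97}. Experts indexed by one choice per epoch appear in \cite{bendavid} and in \cite{seldin}; in the latter a choice takes $\log K$ bits, which accounts for the $\log K$ in the bound. Our decks are the reward stacks of stochastic bandit theory \cite{lattimore}. An advantage that expires once an arm has been pulled often, and so cannot be exhausted on all arms, is used in \cite{bcc} with a KL-based analysis.

\subsection{Organization of the paper}
Section~\ref{sec:instance} defines the instance, and Sections~\ref{sec:one}--\ref{sec:conclude} carry out the three steps. Section~\ref{sec:future} states what is left open.

\section{A hard instance of BwE (Step 0)}\label{sec:instance}
Let $K\ge2$, $N\ge2K$ and $T\ge K\ln(N/K)$, and set
\[
k=\lfloor K/2\rfloor,\qquad d=\lceil\ln(N/K)\rceil,\qquad h=\Big\lceil2\sqrt{T/(kd)}\,\Big\rceil .
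\]
We have $K/3\le k\le K/2$ and $2^d\le2N/K$. Also $d\le2\ln(N/K)$, because $\ln(N/K)>1/2$. Hence
\begin{equation}\label{eq:params}
k2^d\le N\qquad\text{and}\qquad\tfrac13K\ln(N/K)\le kd\le T.
\end{equation}

\paragraph{Expert advice.}
Name the arms $(u,s)$, where $u\in[k]$ is the \emph{pair} and $s\in\{\pm1\}$. If $K$ is odd, the spare arm is treated as another name for $(1,+1)$. Split the rounds into $d$ intervals, called \emph{epochs}, each of length at most $\lceil T/d\rceil$. For every $u\in[k]$ and $v\in\{\pm1\}^d$ there is an expert $(u,v)$, which advises the arm $(u,v_i)$ throughout epoch $i$. By \eqref{eq:params} this uses at most $N$ experts. Any remaining experts copy the first one.

\paragraph{Losses.}
For every epoch $i$ and pair $u$, the adversary holds a \emph{deck} $D_{i,u}$, which is an infinite sequence of cards with values in $\{\pm1\}$. In round $t$ of epoch $i$, let $X_t(u)$ be the first card of $D_{i,u}$ that has not been removed. The losses are
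\[
\ell_t(u,s)=\frac{1-sX_t(u)}2\in\{0,1\}.
\]
After the round, the adversary removes the card $X_t(u)$ for the pair $u$ that contains $I_t$, and no other card. Every choice of the decks $D=(D_{i,u})$ thus defines a deterministic adaptive adversary.

\medskip
Fix a learner, and draw all cards uniformly at random, independently of each other and of the learner's random seed. Let $\F_t$ be the $\sigma$-field generated by that seed and by the arms pulled and cards removed before round $t$. The advice is fixed and the learner's feedback involves only removed cards, so $\F_t$ determines $I_t$. Passing from $\F_t$ to $\F_{t+1}$ therefore exposes a single card, at a position determined by $\F_t$. By induction on $t$,
\begin{equation}\label{eq:fresh}
\text{given $\F_t$, the cards not removed before round $t$ are independent uniform signs.}
\end{equation}
In particular, $\E[\ell_t(I_t)]=1/2$ for every $t$.

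\section{The advantage in one pair (Step 1)}\label{sec:one}
We need one textbook fact.

\begin{fact}[Gambler's ruin]\label{fact:ruin}
A simple symmetric random walk started at an integer $x\in[-h,h]$ almost surely visits $\{-h,h\}$. The sign of its position at the first such visit has expectation $x/h$.
\end{fact}
\begin{proof}
Almost surely the walk makes $2h$ consecutive upward steps at some point, so it cannot stay in $(-h,h)$. The expected sign $f(x)$ satisfies $f(\pm h)=\pm1$, and $f(x)=\frac12(f(x-1)+f(x+1))$ for $|x|<h$. Thus $f$ is linear.
\end{proof}

Fix an epoch $i$ and a pair $u$. Let $W_m$ be the sum of the first $m$ cards of $D_{i,u}$, let $\tau=\min\{m:|W_m|=h\}$, and let $\sigma_i(u)=W_\tau/h\in\{\pm1\}$. We compare the learner with the $k$ experts
\[
j_u=\big(u,(\sigma_1(u),\dots,\sigma_d(u))\big),\qquad u\in[k].
\]
Each $j_u$ is a function of the full decks $D$ alone. It does not depend on how many cards the learner removes.

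For a round $t$ of epoch $i$, put $S_t(u)=W_{\min\{m,\tau\}}$, where $m$ is the number of cards removed from $D_{i,u}$ before round $t$. In words, $S_t(u)$ is the running sum of the removed cards, stopped when it reaches $\pm h$. It is determined by $\F_t$. Call $u$ \emph{open} in round $t$ if $|S_t(u)|<h$, and \emph{closed} otherwise.

\begin{lemma}\label{lem:one}
For every round $t$ and pair $u$,
\[
\E\big[\ell_t(I_t)-\ell_t(e_t(j_u))\big]=\frac1{2h}\Pr[u\text{ is open in round }t].
\]
\end{lemma}
\begin{proof}
Let $i$ be the epoch of $t$, and write $\sigma,X,S$ for $\sigma_i(u),X_t(u),S_t(u)$. The learner's expected loss is $1/2$ and the loss of $j_u$ is $(1-\sigma X)/2$, so the left-hand side equals $\E[\sigma X]/2$.

Condition on $\F_t$ and use \eqref{eq:fresh}. If $u$ is closed, then $\sigma=S/h$ is already determined, so $\E[\sigma X\mid\F_t]=0$. If $u$ is open, the card $X$ takes the walk $W$ to $S+X\in[-h,h]$, and the later cards are independent uniform signs. Fact~\ref{fact:ruin} then gives $\E[\sigma\mid\F_t,X]=(S+X)/h$, and hence
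\[
\E[\sigma X\mid\F_t]=\frac{\E[SX+X^2\mid\F_t]}h=\frac1h.\qedhere
\]
\end{proof}

\section{Most pairs are open (Step 2)}\label{sec:many}

\begin{lemma}\label{lem:many}
In every round $t$, the expected number of closed pairs is at most $k/4$.
\end{lemma}
\begin{proof}
Let $\Phi_t=\sum_{u\in[k]}S_t(u)^2$, which is $0$ in the first round of each epoch. Within an epoch, a round changes $\Phi$ only if the pulled pair is open. In that case one term $S^2$ becomes $(S+X)^2=S^2+2SX+1$, where $X$ has conditional mean $0$ by \eqref{eq:fresh}. So each round adds at most $1$ to the expectation of $\Phi$. Fewer than $T/d$ rounds precede $t$ in its epoch, and therefore
\[
\E[\Phi_t]\le T/d\le kh^2/4
\]
by the choice of $h$. Every closed pair contributes $h^2$ to $\Phi_t$, and the lemma follows.
\end{proof}

\section{Concluding the lower bound (Step 3)}\label{sec:conclude}

\begin{theorem}\label{thm:main}
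Let $K\ge2$, $N\ge2K$ and $T\ge K\ln(N/K)$ be integers. For every BwE algorithm there is a deterministic adaptive adversary, with losses in $\{0,1\}$, against which
\[
R_T\ge\tfrac1{14}\sqrt{TK\ln(N/K)}.
\]
\end{theorem}
\begin{proof}
Let $R_T(D)$ be the algorithm's pseudo-regret against the adversary with decks $D$. Given $D$, each $j_u$ is a fixed expert, so the conditional expectation of the regret against $j_u$ is at most $R_T(D)$. Averaging over $D$ and $u$, and applying Lemmas~\ref{lem:one} and~\ref{lem:many}, we get
\[
\E[R_T(D)]\ \ge\ \sum_{t=1}^T\frac1k\sum_{u\in[k]}\E\big[\ell_t(I_t)-\ell_t(e_t(j_u))\big]\ \ge\ T\cdot\frac1{2h}\cdot\frac34 .
\]
Since $kd\le T$, we have $h\le3\sqrt{T/(kd)}$. Hence some $D$ satisfies
\[
R_T(D)\ge\frac{3T}{8h}\ge\frac{\sqrt{Tkd}}8\ge\frac{\sqrt{TK\ln(N/K)}}{8\sqrt3},
\]
where the last inequality is by \eqref{eq:params}. Finally, $8\sqrt3<14$.
\end{proof}

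\section{Future work}\label{sec:future}
Our adversary must know which pair was pulled in order to remove the right card. The proof therefore does not settle the conjecture of \cite{cim} that an oblivious adversary can force the same regret against an arbitrary learner.

\begin{thebibliography}{CBFH+97}

\bibitem[ACFS02]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[ADK+12]{agarwal}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~E. Schapire.
Contextual bandit learning with predictable rewards.
In \emph{AISTATS}, 2012.

\bibitem[BCC26]{bcc}
F.~Bacchiocchi, T.~Cesari, and R.~Colomboni.
An efficient minimax-optimal algorithm for adversarial $m$-set bandits.
arXiv:2608.12231, 2026.

\bibitem[BPS09]{bendavid}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning.
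In \emph{COLT}, 2009.

\bibitem[CEEO25]{cesa25}
N.~Cesa-Bianchi, K.~Eldowa, E.~Esposito, and J.~Olkhovskaya.
Improved regret bounds for bandits with expert advice.
\emph{Journal of Artificial Intelligence Research}, 2025. arXiv:2406.16802.

\bibitem[CFH+97]{cesa97}
N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth.
How to use expert advice.
\emph{Journal of the ACM}, 44(3):427--485, 1997.

\bibitem[CHZ24]{chen}
H.~Chen, Y.~He, and C.~Zhang.
On interpolating experts and multi-armed bandits.
In \emph{ICML}, 2024.

\bibitem[CIM26]{cim}
Z.~Chase, S.~Ito, and I.~Mehalel.
A tight lower bound for non-stochastic multi-armed bandits with expert advice.
In \emph{COLT}, PMLR 336:1075--1087, 2026. arXiv:2511.00257.

\bibitem[Ito24]{ito}
S.~Ito.
On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice.
In \emph{NeurIPS}, 2024.

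\bibitem[Kal14]{kale}
S.~Kale.
Multiarmed bandits with limited expert advice.
In \emph{COLT}, 2014.

\bibitem[LS20]{lattimore}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[SL16]{seldin}
Y.~Seldin and G.~Lugosi.
A lower bound for multi-armed bandits with expert advice.
In \emph{European Workshop on Reinforcement Learning}, 2016.

\end{thebibliography}
\end{document}
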